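# The Solutions and the Inequalities of a Two-Weight Knapsack as Hilbert Bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P$ be the convex hull of the 0/1 solutions of a knapsack inequality whose weights take two values. Weismantel derived the facets of $P$ from the Hilbert basis of a cone in the plane. We ask for the Hilbert bases of the cones that belong to $P$ itself: the cone over $P$ and its normal cones. We prove that the solutions form a Hilbert basis. More strongly, $P$ has a regular unimodular flag triangulation, and its toric ideal has a quadratic Gröbner basis. We also give an explicit totally dual integral description of $P$ with at most three distinct coefficients per inequality. These results hold for bounded integer variables as well. The number two is sharp. There are 0/1 knapsacks with three weights and $n$ items that need Hilbert basis elements of degree $\Omega(n)$, toric generators of degree $\Omega(n)$, or inequalities with $\Omega(\sqrt n)$ distinct coefficients in every integral totally dual integral description.

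**Keywords:** Gröbner basis, Hilbert basis, integer decomposition, knapsack polytope, total dual integrality, unimodular triangulation

## 1 Introduction and Notation

Let the items in $N_1$ have weight $\mu$ and those in $N_2$ weight $\lambda$, where $1\le\mu<\lambda\le F$. Put $N=N_1\cup N_2$ and

$$P(\mu,\lambda,F)=\operatorname{conv}\{x\in\{0,1\}^N \mid \mu\,x(N_1)+\lambda\,x(N_2)\le F\}.$$

With a single weight the solutions form a matroid. With two weights they generally do not, but Weismantel [19] showed that the facets can still be listed. His inequalities are built from the Hilbert basis of a planar cone of exchange vectors.

A matroid polytope has two further properties, both of which are statements about Hilbert bases. Every integer point in its $q$-th dilate is a sum of $q$ vertices, and its rank inequalities are totally dual integral. Does a linear description exhaust what survives with two weights, or do these integrality properties survive too? We show that they survive, provided that the facets are supplemented by further inequalities of one simple shape. We also show that they can fail badly with three weights. One of the counterexamples has weights $1,\mu,\lambda$, the next case proposed in [19, Section 5].

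The known results concern special cases.

- If each class consists of one integer variable, the polytope is a polygon. Its integer decomposition property underlies the theory of cutting stock with two lengths [11, 12]. Quadratic triangulations of polygons are treated in [4].
- If there are many integer variables but no upper bounds, the solutions form a nested configuration over this polygon, and the results of [1, 14] apply. They do not cover upper bounds, and in particular not the 0/1 case.
- If the number of chosen items in each class is prescribed, Sturmfels' sorting relations [18, Chapter 14] give a quadratic Gröbner basis.
- Backman and Liu [3] constructed regular unimodular triangulations of matroid and polymatroid base polytopes.

For any fixed number of weights, Köppe, Louveaux and Weismantel [10] give a linear description in an extended space. To our knowledge, integer decomposition, the toric ideal and total dual integrality have not been studied for $P(\mu,\lambda,F)$ with arbitrary $\mu$ and $\lambda$.

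Section 2 constructs one triangulation in the plane that is optimal for all separable convex functions at once. We apply it to the cone over the polytope in Section 3 and to the normal cones in Section 4. Section 5 contains the examples with three weights, and Section 6 discusses the scope of the results. Two planar lemmas are proved in the Appendix.

We work in the following setting, which costs no extra effort. For $k=1,2$, let $\rho_k$ be an integer-valued polymatroid rank function on the nonempty set $N_k$, with $\rho_k(\{i\})\ge1$ for all $i\in N_k$. The *type* of a vector $x$ is $\pi(x)=(x(N_1),x(N_2))$. Let $K\subseteq\mathbb Z_+^2$ satisfy:

- $K=\operatorname{conv}(K)\cap\mathbb Z^2$;
- if $z\in K$ and $z'\in\mathbb Z^2$ with $0\le z'\le z$, then $z'\in K$;
- $(1,0),(0,1)\in K$, and $z_k\le\rho_k(N_k)$ for all $z\in K$ and $k=1,2$.

The set of *solutions* and its convex hull are

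$$X=\{x\in\mathbb Z_+^N\mid \pi(x)\in K,\ x(S)\le\rho_k(S)\text{ for }S\subseteq N_k,\ k=1,2\},\qquad P=\operatorname{conv}X.$$

We speak of the *bounded case* if $\rho_k(S)=\sum_{i\in S}\kappa_i$, so that the rank constraints just say $x_i\le\kappa_i$. The polytope $P(\mu,\lambda,F)$ is the bounded case with $\kappa_i=1$ and

$$K=\{z\in\mathbb Z_+^2\mid z_1\le|N_1|,\ z_2\le|N_2|,\ \mu z_1+\lambda z_2\le F\}.$$

We write $n=|N|$, $\chi^S$ for the incidence vector of $S$, and $e_i=\chi^{\{i\}}$. Since $0$ and all $e_i$ are solutions, $P$ is full-dimensional.

A finite set of integer vectors is a *Hilbert basis* if every integer vector in its cone is a nonnegative integer combination of its elements. The *cone over* $P$ is generated by the vectors $(x,1)$, $x\in X$, and the last coordinate is called the *degree*. A system of inequalities with integer left-hand sides is *totally dual integral* if the dual linear program has an integer optimum for every integer objective with finite maximum. Equivalently, the rows that are tight on any given face form a Hilbert basis [16, Theorem 22.5].

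A *$q$-packing* of $d\in\mathbb Z^N$ is a multiset of $q$ solutions with sum $d$. We identify it with a monomial in variables $Y_x$, $x\in X$. The *toric ideal* of $P$ is spanned by the differences of two $q$-packings of the same vector.

A triangulation is *regular* if it is induced by a height function, *unimodular* if its maximal simplices have normalized volume one, and *flag* if every set of pairwise adjacent vertices is a face. See [7] for these notions.

**Example 1.1.** The facets alone are not totally dual integral. Consider Example 1.1 of [19], that is, $2x(N_1)+3x(N_2)\le8$ with $|N_1|=5$ and $|N_2|=4$. The objective $x(N_1)+2x(N_2)$ has maximum $5$, attained exactly by the solutions of type $(1,2)$. The only facets containing all these solutions are $x(N_2)\le2$ and the knapsack inequality. The unique dual optimum gives both the multiplier $\frac12$.

## 2 A Triangulation of the Types

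A function $h(z)=f(z_1)+g(z_2)$ with convex $f,g:\mathbb R\to\mathbb R$ is called *separable convex*. Two vectors $u,v$ are *conformal* if $u_1v_1\ge0$ and $u_2v_2\ge0$. For such $h,u,v$ and all $z$ we have

$$h(z)+h(z+u+v)\ge h(z+u)+h(z+v).\tag{2.1}$$

Put

$$\langle u,v\rangle=u_1v_1+u_2v_2+(u_1+u_2)(v_1+v_2),\qquad Q(z)=\langle z,z\rangle .$$

Let $\mathcal T$ be the regular subdivision of $\operatorname{conv}K$ induced by the heights $Q(z)$, $z\in K$. This is a Delaunay subdivision, closely related to the minimum-length lattice triangulations of Caputo, Martinelli, Sinclair and Stauffer [5]. In Example 1.1, the edges that leave $(1,2)$ to the right have directions $(1,-1)$ and $(3,-2)$. Up to sign, these are the Hilbert basis elements used in [19].

We begin with a classical property of lattice bases.

**Observation 2.1.** If $u,v$ is a basis of $\mathbb Z^2$, then $\langle u,v\rangle\ne0$. If $\langle u,v\rangle>0$, then $u$ and $v$ are conformal.

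**Proof.** Let $\varphi,\psi$ be two of the three forms $z_1$, $z_2$, $z_1+z_2$. The integers $\varphi(u)\psi(v)$ and $\psi(u)\varphi(v)$ differ by one, so their product is nonnegative. Hence no two of the three summands of $\langle u,v\rangle$ have opposite signs. They are not all zero, because a nonzero vector annihilates at most one of the forms. ■

**Proposition 2.2.** $\mathcal T$ is a unimodular triangulation with vertex set $K$. For every separable convex $h$, the function $\hat h$ that agrees with $h$ on $K$ and is affine on each triangle of $\mathcal T$ is convex.

**Proof.** Since $Q$ is strictly convex, every point of $K$ is a vertex of $\mathcal T$. Thus a two-dimensional cell contains no lattice points besides its vertices. It is therefore a unimodular triangle or a parallelogram spanned by a basis $u,v$. The second case would require $\langle u,v\rangle=0$, which is impossible.

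It remains to check that $\hat h$ is convex across each interior edge $pr$. Let $q,q'$ be the opposite vertices of the two incident triangles. By unimodularity,

$$q+q'=(1-j)p+(1+j)r$$

for an integer $j$. After exchanging $p$ and $r$ if necessary, $j\ge0$. We need

$$h(q)+h(q')\ge(1-j)h(p)+(1+j)h(r).$$

For $j\ge1$ this is Jensen's inequality. For $j=0$ put $u=p-q$ and $v=r-q$. The inequality holds strictly for $Q$, so $\langle u,v\rangle>0$. Observation 2.1 and (2.1) now give it for $h$. ■

For $\theta\in\mathbb R_+^K$, let $\theta^*\in\mathbb R_+^K$ be the unique vector supported on the vertices of a triangle of $\mathcal T$ with

$$\sum_z\theta^*_z=\sum_z\theta_z,\qquad\sum_z\theta^*_zz=\sum_z\theta_zz .$$

If these two sums are integral, then $\theta^*$ is integral by unimodularity. Proposition 2.2 gives

$$\sum_z\theta_z^*h(z)\le\sum_z\theta_zh(z)\quad\text{for every separable convex }h.\tag{2.2}$$

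By the definition of $\mathcal T$, the same inequality holds for $Q$, and it is then strict unless $\theta=\theta^*$.

The next lemma is proved in the Appendix.

**Lemma 2.3.** No edge of $\mathcal T$ has positive slope, and $\mathcal T$ is flag.

## 3 The Solutions as a Hilbert Basis

For $z\in K$ define the polymatroid rank function

$$\rho_z(S)=\min\{\rho_1(S\cap N_1),z_1\}+\min\{\rho_2(S\cap N_2),z_2\}.$$

Its base polytope $B_z$ is the convex hull of the solutions of type $z$.

We use two standard facts [17, Sections 44.6 and 46.6]. First, a nonnegative Minkowski combination of base polytopes is the base polytope of the same combination of rank functions. Second, an integer point in a sum of integral base polytopes is a sum of integer points of the summands.

**Lemma 3.1.** For every $\theta\in\mathbb R_+^K$ we have $\sum_z\theta_zB_z\subseteq\sum_z\theta_z^*B_z$.

**Proof.** For fixed $S$, the function $z\mapsto-\rho_z(S)$ is separable convex. By (2.2),

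$$\sum_z\theta_z\rho_z(S)\le\sum_z\theta^*_z\rho_z(S).$$

Equality holds for $S=N$, because $\rho_z(N)=z_1+z_2$. ■

**Theorem 3.2.** The vectors $(x,1)$, $x\in X$, form a Hilbert basis. More precisely, for every positive integer $q$, every $d\in qP\cap\mathbb Z^N$ has a $q$-packing whose types are vertices of one triangle of $\mathcal T$. Moreover, $P$ has a regular unimodular triangulation.

**Proof.** We have $d\in\sum_z\theta_zB_z$ for some $\theta\ge0$ with $\sum_z\theta_z=q$. Since $\sum_z\theta_zz=\pi(d)$ is integral, so is $\theta^*$. By Lemma 3.1, $d$ is a sum of integer points, exactly $\theta_z^*$ of which lie in $B_z$. This proves the first two statements.

For the last one we adapt the perturbation argument of Backman and Liu [3, Theorem 3.1 and Remark 3.4]. They prove that every integral polymatroid base polytope has a regular unimodular triangulation [3, Corollary 3.6]. Let heights $\omega_z$ induce such a triangulation of $B_z$. Choose generic vectors $\ell_z\in\mathbb R^N$, $z\in K$, and give a solution $x$ of type $z$ the height

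$$Q(z)+\varepsilon_1\,\ell_z^Tx+\varepsilon_2\,\omega_z(x),\qquad 1\gg\varepsilon_1\gg\varepsilon_2>0 .$$

The three terms refine the subdivision one after another.

The first term yields the cells $\operatorname{conv}(B_p\cup B_q\cup B_r)$, where $pqr$ is a triangle of $\mathcal T$. These cells cover $P$ by Lemma 3.1.

After the second term, a maximal cell has the form $\operatorname{conv}(G_p\cup G_q\cup G_r)$. Here $G_z$ is a nonempty face of $B_z$, and there is one vector $\ell$ such that $\ell_z-\ell$ vanishes on the direction space $L_z$ of $G_z$ for $z=p,q,r$. A relation $w_p+w_q+w_r=0$ with $w_z\in L_z$ therefore gives $\sum_z\ell_z^Tw_z=0$. There are only finitely many triples of faces, so for generic $\ell_z$ every such relation is trivial. As the cell is full-dimensional,

$$L_p\oplus L_q\oplus L_r=\ker\pi .$$

In particular, the cell is the join of $G_p,G_q,G_r$.

The third term cuts this join into joins of unimodular simplices, one of full dimension in each $G_z$. Each $L_z$ is spanned by vectors $e_i-e_j$, and these vectors form a totally unimodular system. Hence the three lattices $L_z\cap\mathbb Z^N$ generate $\ker\pi\cap\mathbb Z^N$. Since the triangle $pqr$ is unimodular, the edge vectors of each resulting simplex generate $\mathbb Z^N$. ■

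In the bounded case a different height function gives more.

**Theorem 3.3.** In the bounded case, the toric ideal of $P$ has a Gröbner basis of quadratic binomials with squarefree initial terms, and $P$ has a regular unimodular flag triangulation. In particular, any two $q$-packings of a vector are connected by steps that repack two solutions at a time.

**Proof.** Number the items of each class consecutively. Let $\bar x_i$ be the sum of the $x_j$ with $j\le i$ and $j$ in the class of $i$. Write $x\preceq x'$ if

$$\bar x_i\le\bar x_i'\ \text{ for } i\in N_1\qquad\text{and}\qquad\bar x_i\ge\bar x'_i\ \text{ for } i\in N_2 .$$

Call a pair of solutions *sorted* if it satisfies the following three conditions.

- **(S1)** Their types are equal or adjacent in $\mathcal T$.
- **(S2)** They are comparable under $\preceq$.
- **(S3)** Whichever way they are named $x$ and $x'$, and for every $i$ that is not first in its class, $\bar x_{i-1}\ge\bar x'_{i-1}+2$ implies $x_i=\kappa_i$ or $x_i'=0$.

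Condition (S2) corresponds to Hibi's relations [9]. Condition (S3) is a pairwise form of Ryser's greedy rule for matrices with given row and column sums [15]. Define

$$\omega_1(x)=Q(\pi(x)),\qquad\omega_2(x)=\sum_{i\in N}\bar x_i^{\,2},\qquad\omega_3(x)=-\Big(\sum_{i\in N_1}\bar x_i-\sum_{i\in N_2}\bar x_i\Big)^2 .$$

*(1) Every unsorted pair can be replaced by a pair with the same sum whose total $(\omega_1,\omega_2,\omega_3)$ is lexicographically smaller.*

If (S1) fails, apply Theorem 3.2 with $q=2$. The total of $\omega_1$ decreases strictly.

Suppose (S1) holds and (S2) fails. Replace the pair by its meet and join under $\preceq$, obtained by taking minima and maxima of the partial sums. Each new entry lies between $x_i$ and $x_i'$, so the bounds are respected. No edge of $\mathcal T$ has positive slope, so the two types are preserved. The totals of $\omega_1$ and $\omega_2$ do not change. The two values of the linear form squared in $\omega_3$ keep their sum and move strictly apart. Hence the total of $\omega_3$ decreases.

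Suppose (S3) fails at $i$. Let $j<i$ be the last index of that class with $x_j>x_j'$. Then $\bar x_l\ge\bar x_l'+2$ for $j\le l<i$. The vectors $x-e_j+e_i$ and $x'+e_j-e_i$ are solutions of the same types as $x$ and $x'$, and their total $\omega_2$ is smaller.

*(2) A vector $d$ has at most one $q$-packing in which all pairs are sorted.*

By (S1) and Lemma 2.3, the types of such a packing lie in one triangle. Their multiplicities are therefore determined by $q$ and $\pi(d)$. By (S2), the packing is a chain $x^1\preceq\dots\preceq x^q$. For each $i$, the sequence $\bar x_i^1,\dots,\bar x_i^q$ is monotone, in a direction that depends only on the class of $i$. For the last item of each class, this sequence is determined by the types.

Suppose the sequence is determined for $i$, and put $\xi_a=\bar x^a_{i-1}$. The sum of the $\xi_a$ is prescribed by $d$, and

$$\bar x_i^a-\kappa_i\le\xi_a\le\bar x_i^a .$$

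By (S3), if $\xi_a\ge\xi_b+2$, then $\xi_a$ is at its lower bound or $\xi_b$ is at its upper bound.

Let $\xi\ne\xi'$ be two sequences with these properties. Choose $a,b$ with $\xi_a>\xi_a'$ and $\xi_b<\xi_b'$. Then $\xi_a$ is above its lower bound and $\xi_b$ is below its upper bound, so $\xi_a\le\xi_b+1$. In the same way $\xi_b'\le\xi_a'+1$. Therefore

$$\xi_a\le\xi_b+1\le\xi'_b\le\xi'_a+1\le\xi_a .$$

Equality holds throughout, so $\xi_a>\xi_b$ and $\xi_a'<\xi'_b$. This is impossible, since both sequences are monotone in the same direction. Claim (2) follows by downward induction on $i$.

Now put $\omega=\omega_1+\varepsilon\omega_2+\varepsilon^2\omega_3$, with $\varepsilon>0$ so small that each of the finitely many replacements in (1) lowers the total of $\omega$. By (1) and (2), these replacements lead from every $q$-packing of $d$ to the same packing, which is the unique one of least weight. Thus the corresponding quadratic binomials form a Gröbner basis, and the initial ideal for $\omega$ is generated by the unsorted pairs. A pair $\{x,x\}$ is sorted, so this ideal is squarefree.

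A squarefree initial ideal is the Stanley–Reisner ideal of the regular triangulation induced by the same weights, and that triangulation is unimodular [18, Theorem 8.3 and Corollary 8.9]. It is flag because the ideal is quadratic. ■

## 4 A Totally Dual Integral Description

Fix $r\in K$. For a separable convex function $h$ put

$$D(h)=\{y\in\mathbb R^2\mid h(z)-y^Tz\ge h(r)-y^Tr\text{ for all }z\in K\}.$$

By Proposition 2.2, this is the subdifferential of $\hat h$ at $r$. The following lemma is the main step. Its proof is in the Appendix.

**Lemma 4.1.** Let $h,h'$ be separable convex and integer-valued on $\mathbb Z^2$. Every vertex of $D(h)$ is the gradient of $\hat h$ on a triangle of $\mathcal T$, and hence integral. Moreover,

$$D(h+h')\cap\mathbb Z^2=(D(h)\cap\mathbb Z^2)+(D(h')\cap\mathbb Z^2).$$

The lemma plays the role that Frank's weight splitting [8] plays in matroid intersection. A duality theorem of this kind is known for integrally convex domains [13]. It does not apply here, since the edges of $\operatorname{conv}K$ may have arbitrary negative rational slopes.

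For $S\subseteq N_k$ and integers $\alpha,\beta$ define

$$\gamma(S,\alpha,\beta)=\max_{z\in K}\big\{\min\{\rho_k(S),z_k\}+\alpha z_1+\beta z_2\big\}.$$

This is the maximum of $x(S)+\alpha x(N_1)+\beta x(N_2)$ over $P$. Let $R$ be the largest coordinate of a point of $K$.

**Theorem 4.2.** The inequalities $x\ge0$ together with

$$x(S)+\alpha\,x(N_1)+\beta\,x(N_2)\le\gamma(S,\alpha,\beta)\tag{4.1}$$

describe $P$ and are totally dual integral. Here $S$ ranges over the subsets of $N_1$ and the subsets of $N_2$, and $\alpha,\beta$ range over $\{0,1,\dots,2R(R+1)\}$.

**Proof.** Let $c\in\mathbb Z^N$. We must derive the inequality $c^Tx\le\max_Pc^Tx$ as a nonnegative integer combination of the given ones. Since $P$ is down-closed, negative entries of $c$ can be supplied by the inequalities $-x_i\le0$. So assume $c\ge0$ and $c\ne0$.

Let $S_1,\dots,S_m$ be the nonempty level sets $\{i\in N_k\mid c_i\ge l\}$, for $k=1,2$ and $l=1,2,\dots$, listed with repetitions. Then $c=\sum_j\chi^{S_j}$. For $S_j\subseteq N_k$ put

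$$h_j(z)=-\min\{\rho_k(S_j),z_k\}.$$

The greedy algorithm shows that the maximum of $c^Tx$ over $B_z$ is $-\sum_jh_j(z)$.

Let $r$ be the type of an optimal solution. Then $0\in D(\sum_jh_j)$. By Lemma 4.1 there are integer vectors $y_j=(\alpha_j,\beta_j)\in D(h_j)$ with sum zero. The condition $y_j\in D(h_j)$ says that

$$\gamma(S_j,\alpha_j,\beta_j)=-h_j(r)+y_j^Tr .$$

Adding the inequalities (4.1) for the triples $(S_j,\alpha_j,\beta_j)$ therefore gives exactly

$$c^Tx\le-\sum_jh_j(r)=\max_Pc^Tx .$$

It remains to bring $\alpha_j,\beta_j$ into the stated range. The edge vectors of $\mathcal T$ have entries of absolute value at most $R$, and $h_j$ changes by at most $R$ along an edge. By Cramer's rule, the vertices of $D(h_j)$ have entries of absolute value at most $2R^2$.

The recession cone of $D(h_j)$ is the normal cone of $\operatorname{conv}K$ at $r$. It is generated by at most two primitive edge normals $\nu$, each with $\|\nu\|_\infty\le R$. Subtracting nonnegative integer multiples of these from $y_j$ leaves a vector of $D(h_j)$ with entries of absolute value at most $2R^2+2R$. Each subtracted $\nu$ is supplied by (4.1) with $S=\emptyset$ and $(\alpha,\beta)=\nu$, whose right-hand side is $\nu^Tr$.

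Finally, suppose one of the inequalities used has $\alpha\le-1$. All its coefficients on $N_1$ are then nonpositive. It is the sum of inequalities $-x_i\le0$ and the inequality for $(S\setminus N_1,0,\beta)$, which has the same right-hand side. Negative $\beta$ is treated in the same way. ■

Thus every element of the minimal Hilbert basis of a normal cone of $P$ is either some $-e_i$ or a left-hand side of (4.1). In particular, it has at most three distinct entries. Combining Theorems 3.2 and 4.2 gives a min-max formula.

**Corollary 4.3.** For $0\ne d\in\mathbb Z_+^N$, the least $q$ for which $d$ has a $q$-packing is

$$\max\left\lceil\frac{d(S)+\alpha\,d(N_1)+\beta\,d(N_2)}{\gamma(S,\alpha,\beta)}\right\rceil ,$$

where the maximum is over the nonzero inequalities (4.1). Some optimal packing uses at most three types.

For $P(\mu,\lambda,F)$, this is the number of bins needed for $d_i$ copies of each item $i$ when two copies of the same item may not share a bin.

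## 5 Three Weights

In this section all variables are 0/1, and there are three weight classes $N_1,N_2,N_3$. The type of $x$ is $z=(x(N_1),x(N_2),x(N_3))$.

By Carathéodory's theorem, the minimal Hilbert basis of the cone over an $n$-dimensional lattice polytope has degree at most $n$. Three weights reach this bound up to a constant factor.

**Theorem 5.1.** For every integer $b\ge2$ there is a 0/1 knapsack polytope with weights $1$, $2b+1$, $2b(b+1)$ and $n=5b+5$ items that has the following properties.

(a) The minimal Hilbert basis of the cone over it contains an element of degree $b+3$.

(b) Every totally dual integral description with integer left-hand sides contains an inequality with at least $\lfloor\sqrt{2b}\rfloor$ distinct coefficients.

**Proof.** Put $\mu=2b+1$, $\lambda=2b(b+1)$ and $F=1+(b+2)\mu+\lambda$. The classes of weight $1,\mu,\lambda$ are $N_1=L\cup U$, $N_2=L'\cup U'$ and $N_3$, with

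$$|L|=|U|=b+1,\qquad|L'|=b+2,\qquad|U'|=2b-1,\qquad|N_3|=2 .$$

Define the integer affine functions $i=2b+2-z_2-bz_3$ and $j=1+i-z_3$. A solution of weight exactly $F$ has type

$$z=\big(1+(b+1)i+bj,\ \ b+2-(b+1)i+bj,\ \ 1+i-j\big).$$

We have $x(U)\ge\max\{0,z_1-|L|\}$ and $x(U')\ge\max\{0,z_2-|L'|\}$. For solutions of weight $F$ this gives

$$x(U)+x(U')-i-bj\ \ge\ \max\{-i-bj,\ \ b(i-1),\ \ -(b+2)i,\ \ bj-b-i\}.$$

The right-hand side is nonnegative, and it vanishes exactly for $i,j\in\{0,1\}$. Hence the solutions of weight $F$ with $x(U)+x(U')=i+bj$ are the vertices of a face $G$. They are of four kinds, and any choice of items with the following counts is allowed.

| $(i,j)$ | omitted from $L$ | taken from $U$ | omitted from $L'$ | taken from $U'$ | taken from $N_3$ |
|---|---|---|---|---|---|
| $(0,0)$ | $b$ | $0$ | $0$ | $0$ | $1$ |
| $(1,0)$ | $0$ | $1$ | $b+1$ | $0$ | $2$ |
| $(0,1)$ | $0$ | $0$ | $0$ | $b$ | $0$ |
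| $(1,1)$ | $0$ | $b+1$ | $1$ | $0$ | $1$ |

*(a)* Give the four kinds the total weights

$$\theta_{00}=1+\tfrac1b,\qquad\theta_{10}=b-\tfrac1b,\qquad\theta_{01}=2-\tfrac1b,\qquad\theta_{11}=\tfrac1b .$$

They add up to $q=b+3$. Distribute the choices within the five blocks as follows.

- Choose uniformly within $L$, $U$ and $U'$. Each item of $L$ is then omitted with weight $1$, and each item of $U\cup U'$ is taken with weight $1$.
- Let the kinds $(1,0)$ and $(1,1)$ always omit one fixed item of $L'$, and choose the remaining omissions uniformly. The fixed item is omitted with weight $b$ and every other item of $L'$ with weight $b-1$.
- In $N_3$, split the weight $\theta_{00}+\theta_{11}$ between the two items as $\frac1b$ and $1+\frac1b$. They are then taken with weights $b$ and $b+1$.

This produces an integer vector $d\in qG$. Suppose that $(d,q)=(d',q')+(d'',q'')$, where both summands are integer points of the cone. Both lie in the cone over $G$. Write them as nonnegative combinations of vertices of $G$, with total weights $\theta'$ and $\theta''$ on the four kinds.

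For any integer point of the cone over $G$, the quantities

$$\theta_{00}+\theta_{10}+\theta_{01}+\theta_{11},\qquad\theta_{10}+\theta_{11},\qquad\theta_{01}+\theta_{11},\qquad b\,\theta_{01}$$

are integer linear functions of that point. They record the degree, $i$, $j$ and the sum over $U'$. They determine the four weights, so $\theta'+\theta''=\theta$.

We may assume $\theta'_{11}>0$. Then $d'$ is positive on all of $U$. As $d=1$ on $U$, we get $d''(U)=0$, and so $\theta''_{10}=\theta''_{11}=0$. It follows that $\theta''_{00}$ and $\theta''_{01}$ are integers.

If $\theta''_{01}\ge1$, then $0<\theta_{01}'<1$. The entries of $d'$ on $U'$ are integers at most $\theta'_{01}$, so they vanish. This contradicts $d'(U')=b\theta'_{01}>0$. The same argument, applied to the integers $q'-d'_l$ for $l\in L$, excludes $\theta_{00}''\ge1$. Hence $\theta''=0$, and $(d,q)$ is irreducible.

*(b)* Fix an item $0\in L$ and put $L_0=L\setminus\{0\}$. Let $G_0$ be the set of vertices of $G$ with $x_0=1$. Choose any $w\in\mathbb Z_+^{L_0}$ with $w(L_0)=b$. We claim that all solutions of weight $F$ with $x_0=1$ satisfy

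$$\sum_{l\in L_0}w_lx_l-\big(b+2-x(L')\big)\le bj-i.\tag{5.1}$$

If $i\ge1$, then $x(L')\le z_2$ bounds the left-hand side by $b-(b+1)i+bj\le bj-i$. If $i\le0$, then $z_1\ge1$ leaves two cases. Either $j\ge1$, and the right-hand side is at least $b$. Or $i=j=0$, and $x(L_0)=0$. This proves (5.1). The table shows that equality holds on $G_0$.

Move all variable terms of (5.1) to the left. Add a large integer multiple of the knapsack inequality and of $x_0\le1$. We obtain an integer objective $c$ that is maximized by all of $G_0$. It has a constant value $c_U$ on $U$, and $c_l-c_U=w_l$ for $l\in L_0$.

Now let $c'$ be any integer objective maximized by all of $G_0$. By the table, $c'$ is constant on each of $U$, $L'$, $U'$ and $N_3$. Define its *excess* by $w_l'=c'_l-c'_U$ for $l\in L_0$. The excess is nonnegative, because a solution of kind $(0,1)$ stays feasible when $l$ is exchanged for an item of $U$. Comparing the values of the kinds $(0,0)$ and $(1,1)$ with those of $(1,0)$ and $(0,1)$ gives

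$$w'(L_0)=b\,(c'_{L'}-c'_{U'}).$$

So $w'(L_0)$ is a multiple of $b$.

In a totally dual integral system, $c$ is a sum of rows that are tight on $G_0$. Their excesses add up to $w$, and $w(L_0)=b$. Hence one of these rows has excess exactly $w$.

Let $k$ be maximal with $k(k+1)/2\le b$, and choose $w$ with $k$ distinct positive entries. The corresponding row has at least $k+1\ge\lfloor\sqrt{2b}\rfloor$ distinct coefficients on $L_0\cup U$. ■

**Theorem 5.2.** For every integer $m\ge2$ there is a 0/1 knapsack polytope with three weights and $n=3m+5$ items whose toric ideal has a minimal generator of degree $m+2$.

**Proof.** Take the weights $2m+2$, $4m+5$, $(m+1)(2m+1)$ and the capacity $F=3(m+1)(2m+1)$. Let $N_1=L\cup U$ with $|L|=m$ and $|U|=m+1$, and let $|N_2|=m+1$ and $|N_3|=3$. The substitution

$$z=(m+1-i-2j+mk,\ \ m-mi+j-mk,\ \ 2i+k)$$

has determinant $-1$. It therefore defines integer affine functions $i,j,k$ of the type.

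The weight of a vector of type $z$ is $F-1-mi+j+k$. Together with $z_2,z_3\ge0$, this shows that every solution satisfies

$$j+k-mi\le1,\qquad mi-j+mk\le m,\qquad 2i+k\ge0 .\tag{5.2}$$

Adding the first two inequalities gives $k\le1$. From $x(L)\le\min\{m,z_1\}$ we get

$$m-x(L)-j\ge\max\{-j,\ i+j-mk-1\}.$$

Suppose the right-hand side is at most zero, so that $j\ge0$ and $i+j\le1+mk$. If $k\le-1$, then $i<0$, contrary to (5.2). If $k=0$, then $i\ge0$. If $k=1$, then $j=mi$ and $i\in\{0,1\}$. Thus $(i,j,k)$ is one of

$$(0,0,0),\quad(1,0,0),\quad(0,1,0),\quad(0,0,1),\quad(1,m,1),$$

and in each case the right-hand side equals zero. Hence $x(L)+j\le m$ is valid, and only these five types can satisfy it with equality.

Consider the following two packings, each with $m+2$ solutions.

- The first consists of $N_3$ and the $m+1$ sets $L\cup\{u\}\cup(N_2\setminus\{v\})$, where $(u,v)$ runs through a perfect matching between $U$ and $N_2$.
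- The second consists of the $m$ sets $(L\setminus\{l\})\cup N_2$ with $l\in L$, the set $L$ together with two items of $N_3$, and the set $N_1$ together with the third.

They have the same sum $d$, and all their members satisfy $x(L)+j=m$. Therefore the members of every $(m+2)$-packing of $d$ satisfy this equation. Their vectors $(i,j,k)$ add up to $(1,m,1)$. This leaves only two possibilities:

$$(1,m,1)+(m+1)\cdot(0,0,0)\qquad\text{and}\qquad(0,0,1)+(1,0,0)+m\cdot(0,1,0).$$

Both occur, and they have no type in common. A step from one to the other must change all $m+2$ solutions. So the difference of the two packings is not generated by binomials of smaller degree. ■

## 6 Extensions

The set $K$ need not come from a single inequality. Theorems 3.2, 3.3 and 4.2 apply to every bounded integer program $Ax\le f$, $0\le x\le\kappa$, in which $A$ is nonnegative, $A$ has two distinct columns, and the unit vectors are feasible. Theorems 3.2 and 4.2 also allow an arbitrary integral polymatroid on each class.

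Theorem 3.3 cannot be extended in the same way. The base polytope of the Fano matroid has no regular unimodular flag triangulation [2, 6], and it is a face of $P$ for a suitable choice of $\rho_1$ and $K$.

Section 5 gives particular families of weight triples. It does not say that every triple behaves badly. We leave open the classification of the weight sets for which the solutions form a Hilbert basis for all capacities and all class sizes.

## Appendix

**Proof of Lemma 2.3.**

The *box* of an edge $pq$ is the smallest axis-parallel rectangle that contains it. Suppose $z$ and $z'=p+q-z$ belong to both $K$ and the box. Proposition 2.2, applied to $h(z)=z_1^2+z_2^2$, gives

$$\|z\|^2+\|z'\|^2\ge\|p\|^2+\|q\|^2 .$$

So $z$ is at least as far from the centre of the box as $p$ is. Hence $z$ is a corner.

If $pq$ has positive slope, all lattice points of its box belong to $K$. They must all be corners, so the box is a unit square. But $\langle e_1,e_2\rangle>0$, so the diagonal of positive slope is not an edge. This proves the first statement.

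Since $\operatorname{conv}K$ is down-closed in $\mathbb R_+^2$, we also obtain the following.

$(\star)$ *If $z\in K$ lies in the box of an edge and $z\ge y$ for some point $y$ of that edge, then $z$ is a corner of the box.*

Indeed, $0\le z'\le p+q-y$, and so $z'\in K$.

Now let $p,q,r$ be pairwise adjacent. They are not collinear, and by the first statement we may assume $p_1\le q_1\le r_1$ and $p_2\ge q_2\ge r_2$. If their triangle is not in $\mathcal T$, it has an interior lattice point $z$, and $z\in K$. This point is interior to the box of $pr$. By $(\star)$ it lies below $pr$, and hence so does $q$. Thus $z$ lies strictly above the path $p,q,r$. There are two cases.

- If $z_2\le q_2$, then $q_1<z_1<r_1$, and $z$ violates $(\star)$ for the edge $qr$.
- If $z_2>q_2$, then $q_2<z_2<p_2$, and $(\min\{z_1,q_1\},z_2)$ violates $(\star)$ for the edge $pq$.

So $pqr$ is a triangle of $\mathcal T$. Four pairwise adjacent points cannot exist, since one of them would lie inside the triangle of the other three. ■

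**Proof of Lemma 4.1.**

The polyhedron $D(h)$ is nonempty. It is pointed, because $K$ is two-dimensional. At a vertex $y$, the convex function $\hat h$ agrees with an affine minorant of gradient $y$ at three noncollinear points, and hence on their convex hull. So $y$ is the gradient of $\hat h$ on some triangle of $\mathcal T$. It is integral by unimodularity.

Interpolation on $\mathcal T$ is linear in $h$. The sum rule for subdifferentials of polyhedral convex functions therefore gives

$$D(h+h')=D(h)+D(h').$$

We must show that an integer point on the left has an integer decomposition.

*(1) There are unimodular coordinates $(\eta,\zeta)$ for $y$, depending only on $K$ and $r$, in which every $D(h)$ has the form*

$$D(h)=\{(\eta,\zeta)\mid\eta\in I,\ g(\eta)\le\zeta\le\bar\zeta\}.$$

*Here $I$ is a closed interval, $g$ is convex and piecewise linear, $\bar\zeta\in\mathbb Z\cup\{+\infty\}$, and $g\le\bar\zeta$ on $I$.*

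If $r$ lies on the boundary of $\operatorname{conv}K$, let the $\zeta$-axis point along the primitive outer normal of an edge through $r$. This is a recession direction of $D(h)$, so we may take $\bar\zeta=+\infty$.

Now let $r$ be an interior point. Let $r,r+u,r+v$ be the triangle of $\mathcal T$ that contains $r+\varepsilon(1,1)$ for small $\varepsilon>0$. No edge has positive slope, so we can write

$$u=(-a,b),\quad v=(a',-b'),\qquad a,b'\ge0,\quad a',b\ge1,\quad a'b-ab'=1 .$$

We claim that $r-u\in K$ or $r-v\in K$. This is clear if $u=e_2$ and $v=e_1$. Otherwise the determinant equation forces $(a,b)\le(a',b')$ or $(a',b')\le(a,b)$. In the first case,

$$0\le r-u\le r+\tfrac a{a'}v\in\operatorname{conv}K,$$

so $r-u\in K$. The second case is symmetric. After renaming, we may assume $r-u\in K$. Note that $-u$ and $v$ are conformal.

Suppose $y$ satisfies the three inequalities of $D(h)$ that belong to $z=r+u$, $z=r-u$ and $z=r+v$. Put

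$$\tilde h(w)=h(r+w)-h(r)-y^Tw .$$

This function is separable convex, vanishes at $0$, and is nonnegative at $u$, $-u$ and $v$. Let $r+iu+jv\in K$ with $j\ge0$.

- If $i\ge0$, the convexity of $\hat h$ gives $\tilde h(iu+jv)\ge i\tilde h(u)+j\tilde h(v)\ge0$.
- If $i<0$, repeated use of (2.1) gives $\tilde h(iu+jv)\ge|i|\tilde h(-u)+j\tilde h(v)\ge0$.

Thus the three inequalities imply all those with $j\ge0$. Put $\eta=y^Tu$ and $\zeta=y^Tv$. The three inequalities are two bounds on $\eta$ and the bound $\zeta\le h(r+v)-h(r)$. The inequalities with $j<0$ bound $\zeta$ from below. This proves (1).

*(2) The decomposition.*

Let $(\eta_0,\zeta_0)$ be an integer point of $D(h)+D(h')$, and use primes for the data of $h'$. Then $\zeta_0\le\bar\zeta+\bar\zeta'$, and the convex function

$$\Gamma(\eta)=g(\eta)+g'(\eta_0-\eta),\qquad\eta\in I\cap(\eta_0-I'),$$

takes a value at most $\zeta_0$. We show that some integer $\eta$ in this interval satisfies

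$$\lceil g(\eta)\rceil+\lceil g'(\eta_0-\eta)\rceil\le\zeta_0.\tag{A.1}$$

This is clear if $\Gamma$ is unbounded below. Otherwise, since the two polyhedra are pointed, $\Gamma$ attains its minimum at a point $\eta$ such that $\eta$ is a breakpoint or endpoint of $g$, or $\eta_0-\eta$ is one of $g'$. Such a point corresponds to a vertex of $D(h)$ or $D(h')$, and these vertices are integral. Hence $\eta$ is an integer, and so is one of the two terms of $\Gamma(\eta)$. This gives (A.1).

The two ceilings in (A.1) are at most $\bar\zeta$ and $\bar\zeta'$, respectively, and $\zeta_0\le\bar\zeta+\bar\zeta'$. We can therefore raise them to integers $\zeta\le\bar\zeta$ and $\zeta'\le\bar\zeta'$ with $\zeta+\zeta'=\zeta_0$. Then $(\eta,\zeta)\in D(h)$ and $(\eta_0-\eta,\zeta')\in D(h')$, as required. ■

## References

[1] S. Aoki, T. Hibi, H. Ohsugi and A. Takemura, "Gröbner bases of nested configurations", *Journal of Algebra* 320, 2583–2593 (2008).

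[2] S. Backman, N. Cheung, M. Lasoń, G. Liu and M. Michałek, "The Gröbner version of White's conjecture is false", arXiv:2606.13960 (2026).

[3] S. Backman and G. Liu, "A regular unimodular triangulation of the matroid base polytope", arXiv:2309.10229 (2023).

[4] W. Bruns, J. Gubeladze and N. V. Trung, "Normal polytopes, triangulations, and Koszul algebras", *Journal für die reine und angewandte Mathematik* 485, 123–160 (1997).

[5] P. Caputo, F. Martinelli, A. Sinclair and A. Stauffer, "Random lattice triangulations: structure and algorithms", *Annals of Applied Probability* 25, 1650–1685 (2015).

[6] J. A. De Loera, L. Ferroni, S. Morales and J. Rambau, "There are matroid toric ideals without quadratic Gröbner bases", arXiv:2606.11014 (2026).

[7] J. A. De Loera, J. Rambau and F. Santos, *Triangulations: Structures for Algorithms and Applications*, Springer (2010).

[8] A. Frank, "A weighted matroid intersection algorithm", *Journal of Algorithms* 2, 328–336 (1981).

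[9] T. Hibi, "Distributive lattices, affine semigroup rings and algebras with straightening laws", *Advanced Studies in Pure Mathematics* 11, 93–109 (1987).

[10] M. Köppe, Q. Louveaux and R. Weismantel, "Intermediate integer programming representations using value disjunctions", *Discrete Optimization* 5, 293–313 (2008).

[11] O. Marcotte, "The cutting stock problem and integer rounding", *Mathematical Programming* 33, 82–92 (1985).

[12] S. T. McCormick, S. R. Smallwood and F. C. R. Spieksma, "A polynomial algorithm for multiprocessor scheduling with two job lengths", *Mathematics of Operations Research* 26, 31–49 (2001).

[13] K. Murota and A. Tamura, "Discrete Fenchel duality for a pair of integrally convex and separable convex functions", *Japan Journal of Industrial and Applied Mathematics* 39, 599–630 (2022).

[14] H. Ohsugi and T. Hibi, "Toric rings and ideals of nested configurations", arXiv:0907.3253 (2009).

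[15] H. J. Ryser, "Combinatorial properties of matrices of zeros and ones", *Canadian Journal of Mathematics* 9, 371–377 (1957).

[16] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley (1986).

[17] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer (2003).

[18] B. Sturmfels, *Gröbner Bases and Convex Polytopes*, American Mathematical Society (1996).

[19] R. Weismantel, "Hilbert bases and the facets of special knapsack polytopes", *Mathematics of Operations Research* 21, 886–904 (1996).
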